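# Complete Learning and Cartel Prices in a Gaussian Pricing Game with Private Sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms that estimate demand from private sales and best-respond, with suitable price perturbations, approach the complete-information Nash prices. This paper shows that firms optimizing over the whole season can learn demand just as completely and arrive at very different prices. We study a finite-horizon oligopoly with substitute products, linear demand with known and diagonally dominant slopes, Gaussian intercepts and noise, and unbounded prices. We construct a perfect Bayesian equilibrium. From the second period on, its prices are those of every Bayes–Nash equilibrium in pure strategies of polynomial growth that are continuous and strictly increasing in the latest sales. In all these equilibria the regret due to learning is linear in the horizon $T$, however small the prior uncertainty. If the only unknown is a common demand level and cross-price effects are symmetric, the industry earns the revenue of a fully informed cartel up to $\Theta(\log T)$. If every intercept has a firm-specific component, mid-season prices converge instead to a consistent conjectural variations equilibrium. Publishing sales with at most one period of delay restores competition, while any longer delay leaves the equilibrium intact.

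**Keywords:** Revenue management, dynamic pricing, learning, competition, signaling

## 1 Introduction

A firm that learns demand from its own sales passes some of that information to its rivals whenever it changes its price. A price increase suggests strong sales, and rivals who draw this inference raise their own prices. A firm that anticipates their response has a reason to charge more than its estimate warrants. One might expect this motive to fade as data accumulate. Does a market in which everyone learns demand eventually become competitive?

Stern and Birge [2018] study this question with public prices and private sales. When firms are restricted to least-squares best responses with random dithering, the cumulative squared distance from the Nash prices, which they call the regret due to learning, is $O(\sqrt T\log T)$. In a separate two-price game with unrestricted strategies, firms can collude by declining to experiment. Two questions remain. Does sublinear regret survive when the pricing rules must be optimal against one another? And does collusion in a finite season require that some information stay hidden?

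We answer both questions in the negative for a market in which learning is especially easy. Slopes are known, intercepts and noise are Gaussian, and prices may be any real numbers. Myopic pricing then has regret $O(\log T)$ without any experimentation. We consider *responsive* equilibria, in which pure strategies of polynomial growth raise the price continuously and strictly with the latest sales. We do not assume that strategies are linear, symmetric or Markov, and deviations need not be responsive.

For substitute products with diagonally dominant slopes, we prove that a responsive equilibrium exists and that its prices are unique after the first period (Theorems 4.2 and 4.4). Each firm learns every rival's sales one period late. Nevertheless, the regret due to learning is linear in $T$, and the leading constant in our lower bound does not depend on the prior variance or the noise (Theorem 4.6).

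We then identify the prices. When the unknown is a common demand level and cross-price effects are symmetric, prices away from the two ends of the season converge to those that maximize *joint* revenue, for any number of firms (Theorem 5.2). No firm threatens any other, and in the same market with known demand the only subgame perfect outcome is Nash pricing. When every firm also has an unknown component of its own, the limit is the consistent conjectures equilibrium of Bresnahan [1981] (Theorem 5.3).

The signaling motive persists because it depends on a ratio. In period $t$, one more unit of sales moves a firm's price by an amount of order $1/t$. It also moves the rivals' next prices by an amount of order $1/t$. The rivals' response *per unit of price* therefore does not vanish.

## 2 Literature Review

The regret analysis of Stern and Birge [2018] extends the monopoly analysis of Keskin and Zeevi [2014]. Later papers give other algorithms that converge to Nash prices, for example Bracale et al. [2025]. High prices in this literature often come from misspecification, as in Cooper et al. [2015] and Baek et al. [2026]. Light and Wang [2026] derive conjectural variations from an omitted-variable bias, which disappears when all prices are observed. Wu and Zeevi [2026] let sellers choose between a correct and a misspecified model, and find that they choose the correct one and reach competitive prices. These papers prescribe the learning rules. Our firms have the correct model, observe all prices and choose their own rules.

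The idea that firms distort their actions to influence rivals' beliefs is old. It appears in short-horizon models of Riordan [1985], Gal-Or [1987], Mailath [1989] and Caminal [1990]. Mester [1992] observed that fresh private information keeps signaling alive. The closest work is Sweeting et al. [2021], who compute separating equilibria with serially correlated private costs and find that a narrow range of costs can raise prices substantially. In contrast, Bonatti et al. [2017] prove convergence to the static Nash outcome in a Cournot market with fixed private costs and hidden actions. Our unknown parameter is also fixed, but the distortion survives complete learning. To our knowledge, the uniqueness theorem and the two long-horizon limits below are new.

Vives [2011] shows that inference from prices can push a static supply-function equilibrium toward the collusive level. Kreps et al. [1982] and Fudenberg and Maskin [1986] obtain finite-horizon cooperation from specially chosen types, which our model does not contain.

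Our proofs use three familiar ideas. Incentive constraints yield a differential equation, as in Mailath [1987]. Unbounded support helps to select one solution, as in Klemperer and Meyer [1989]. A false report is corrected at the next opportunity, as in Eső and Szentes [2007].

## 3 Setup and Notation

There are $N\ge2$ firms and $T\ge3$ periods. In each period the firms simultaneously post public prices $p_{it}\in\mathbb R$. Firm $i$ then privately observes
$$d_{it}=\alpha_i+\beta_ip_{it}+\sum_{j\ne i}\gamma_{ij}p_{jt}+\epsilon_{it}.$$
It maximizes $\mathbb E\sum_tp_{it}d_{it}$. The slopes $\beta_i<0$ and $\gamma_{ij}\ge0$ are known. Define
$$a_i=\frac{\alpha_i}{2|\beta_i|},\qquad G_{ij}=\frac{\gamma_{ij}}{2|\beta_i|},\qquad G_{ii}=0,\qquad q_t=a+Gp_t .$$
Thus $q_{it}$ is firm $i$'s best price in hindsight. Apart from the mean-zero term $p_{it}\epsilon_{it}$, its revenue is
$$|\beta_i|\left[q_{it}^2-(p_{it}-q_{it})^2\right].\tag{3.1}$$
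The following assumptions hold throughout.

**Assumption 1.** $\rho:=\max_i\sum_jG_{ij}<1/2$, and $g_i:=(G^2)_{ii}>0$ for each $i$.

The first condition says that $\sum_j\gamma_{ij}<|\beta_i|$, the strict form of the condition used by Stern and Birge. The second says that each product has at least one mutual substitute. Put $\kappa=\rho/(1-\rho)<1$.

**Assumption 2.** $a_i=h_i\theta+\eta_i$, where $h_i>0$ is known, $\theta\sim\mathcal N(\bar\theta,v_0)$ with $\bar\theta>0$, and $\eta_i\sim\mathcal N(0,v_i)$. Variances may be zero, but $v_0+v_i>0$ for each firm $i$. The normalized shocks $\epsilon_{it}/(2|\beta_i|)$ are $\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$. The variables $\theta,\eta_i,\epsilon_{it}$ are mutually independent and unobserved.

Two complete-information benchmarks are
$$p^{NE}=(I-G)^{-1}a,\qquad p^M=(I-2G)^{-1}a .$$
The first is the Nash price vector. If $\gamma_{ij}=\gamma_{ji}$ for all $i,j$, total revenue is a strictly concave quadratic in prices, and $p^M$ is its maximizer.

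Given the prices, observing $d_{it}$ is equivalent to observing the *signal* $y_{it}=a_i+\epsilon_{it}/(2|\beta_i|)$. A *strategy* gives each period's price as a Borel function, of at most polynomial growth, of past prices and the firm's own past signals. All expected payoffs are therefore finite.

A strategy is *responsive* if, for $t\ge2$, the price is continuous and strictly increasing in $y_{i,t-1}$ when its other arguments are fixed. A *responsive equilibrium* is a Bayes–Nash equilibrium whose strategies are responsive. A *perfect Bayesian equilibrium* (PBE) requires optimality after every history. Its beliefs follow Bayes' rule where possible, and a price never conveys information that its setter did not have.

Let $S_{it}=\sum_{s<t}y_{is}$ and $S_t=(S_{it})_i$. Let $Y_t$ collect all firms' signals through period $t-2$, and write $\mathbb E_{it}$ for expectation given $\mathcal F_{it}=\sigma(Y_t,y_{i,t-1})$. Under any strategy profile, everything firm $i$ knows when it sets $p_{it}$ is $\mathcal F_{it}$-measurable. For $t\ge2$ put
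$$m_t=\mathbb E[a\mid Y_t],\qquad \Sigma_t=\operatorname{Cov}(a\mid Y_t),\qquad Z_{it}=(\Sigma_t)_{ii}+\sigma_i^2,\qquad w^{it}_j=(\Sigma_t)_{ji}/Z_{it}.$$
Then $w_j^{it}$ is the coefficient of $y_{i,t-1}$ in $\mathbb E_{it}a_j$. With $\Omega=\operatorname{diag}(\sigma_i^2)$, we also have $m_{t+1}=\text{const}+\Sigma_{t+1}\Omega^{-1}S_t$.

For a random vector, $\|X\|=\max_i(\mathbb EX_i^2)^{1/2}$. Matrix inequalities are entrywise. Constants $c,C>0$, and those in $O(\cdot)$, never depend on $t$ or $T$. Call a random variable *monotone* if it is a constant plus a nonnegative linear combination of intercepts and signals.

**Lemma 3.1.**

i. $\mathbb E_{it}a$ is an affine function of $S_{it}$ and $(S_{j,t-1})_{j\ne i}$, and $\mathbb E_{it}$ maps monotone variables to monotone variables.

ii. $\Sigma_t=O(1/t)$, $\Sigma_t-\Sigma_{t+1}=O(1/t^2)$, and $(\Sigma_t)_{ii}\ge c/t$.

*Proof.* Each firm's sample mean is sufficient for its signals, and equals $h_j\theta$ plus independent noise. So the posterior mean of $\theta$ has nonnegative coefficients on the sample means. Given $\theta$ as well, the posterior mean of $a_j$ is a convex combination of $h_j\theta$ and firm $j$'s sample mean. An unobserved signal of firm $j$ has the same conditional mean as $a_j$. This proves (i).

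With $\Xi=\Omega^{-1/2}\operatorname{Cov}(a)\Omega^{-1/2}$, Gaussian updating gives
$$\Sigma_t=\Omega^{1/2}\,\Xi\,(I+(t-2)\Xi)^{-1}\Omega^{1/2}.\tag{3.2}$$
Diagonalizing $\Xi$ gives the two upper bounds in (ii). It also gives $(\Sigma_t)_{ii}\ge\operatorname{Var}(a_i)/(1+(t-2)\lambda_{\max}(\Xi))$. □

## 4 Equilibrium: Linear regret despite complete learning

In the equilibrium below, each price reveals the firm's cumulative signal $S_{it}$. The price equals the myopic best response plus a markup that makes truthful revelation optimal.

### 4.1 Constructing an Equilibrium

Consider prices $p^*_{it}=P_{it}(S_{it},S_{t-1})$ for $2\le t\le T$, with $P_{it}$ affine. Put $p^*_{T+1}=0$ and $q_t^*=a+Gp^*_t$, and define
$$A_{it}=\frac{\partial P_{it}}{\partial S_{it}},\qquad B_{it}=\sum_jG_{ij}\frac{\partial P_{j,t+1}}{\partial S_{it}},\qquad B_{iT}=0,\qquad H_{it}=\frac{B_{it}}{A_{it}}.$$

**Proposition 4.1.** The functions $P_{it}$ can be chosen so that $A_{it}\ge w_i^{it}>0$, $0\le H_{it}<1$, and
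$$p^*_{it}=\mathbb E_{it}\,q^*_{it}+H_{it}\,\mathbb E_{it}\,q^*_{i,t+1}\qquad(2\le t\le T),\tag{4.1}$$
$$\frac{\partial P_{it}}{\partial S_{i,t-1}}=B_{i,t-1}\ge g_iA_{it}\qquad(3\le t\le T).\tag{4.2}$$

*Proof.* We work backward, and also show that each price is monotone. Suppose $p^*_{t+1}$ has been constructed. This fixes $B_i=B_{it}\ge0$. We drop the index $t$ where possible.

Let $r_i=\mathbb E_{it}q^*_{i,t+1}$, and let $R_i$ be its coefficient on $y_{i,t-1}$. For $j\ne i$,
$$\mathbb E_{it}S_{jt}=S_{j,t-1}+\mathbb E_{it}a_j,\qquad \mathbb E_{it}S_{j,t+1}=S_{j,t-1}+2\,\mathbb E_{it}a_j .$$
Hence these expectations and $r_i$ are affine in $S_{it}$ and $(S_{j,t-1})_{j\ne i}$ alone. Since $q^*_{i,t+1}-a_i-B_iy_{i,t-1}$ is monotone, $R_i\ge B_i+w_i^{it}$.

We first choose the slopes. Put $J_i(A)=w_i^{it}+\sum_jG_{ij}w_j^{it}A_j$, and consider
$$A_i=\tfrac12\Big(J_i(A)+\sqrt{J_i(A)^2+4B_iR_i}\Big),\qquad i=1,\dots,N.\tag{4.3}$$
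The right side is 1-Lipschitz in $J_i$, and $0\le w_j^{it}\le\sqrt{Z_{jt}/Z_{it}}$. So (4.3) defines a $\rho$-contraction of $\mathbb R_+^N$ in the norm $\max_i\sqrt{Z_{it}}|A_i|$. Its fixed point satisfies $A_i\ge w_i^{it}$ and $A_i^2>B_iR_i\ge B_i^2$. Therefore $H_i=B_i/A_i\in[0,1)$, and
$$A_i=J_i(A)+H_iR_i.\tag{4.4}$$

We next choose the prices. The map $p\mapsto(\mathbb E_{it}[a_i+(Gp)_i]+H_ir_i)_i$ is a $\rho$-contraction for $\|\cdot\|$. It preserves the closed set of vectors whose $i$th entry is affine in $(S_{it},S_{t-1})$ with nonnegative coefficients on the signals. Let $p^*_t$ be its fixed point. The coefficients of $y_{i,t-1}$ in $p^*_{it}$ solve the linear system (4.4), whose solution is unique for the given $H$. They thus equal the $A_i$, and (4.1) holds.

Finally let $t\ge3$. Compare coefficients of $S_{i,t-1}$ in (4.1), holding $S_{it}$ fixed. On the right, this variable enters only as a direct argument of the rivals' functions $P_{jt}$. This gives the equality in (4.2). The coefficient of $y_{i,t-2}$ in $p^*_{it}$ is therefore $A_{it}+B_{i,t-1}\ge A_{it}$. For $j\ne i$, this signal is $\mathcal F_{jt}$-measurable, and $p^*_{jt}$ equals $G_{ji}\mathbb E_{jt}p^*_{it}$ plus a monotone variable. So $\partial P_{jt}/\partial S_{i,t-1}\ge G_{ji}A_{it}$. Multiplying by $G_{ij}$ and summing over $j$ completes (4.2). □

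We now turn these prices into strategies. Any price history defines *reports* $\hat S_t$ recursively, by $\hat S_1=0$ and $p_{jt}=P_{jt}(\hat S_{jt},\hat S_{t-1})$. Let $\sigma^*$ be the profile that charges $(I-G)^{-1}\mathbb Ea$ in period 1, and afterward charges
$$p_{it}=P_{it}(S_{it},\hat S_{t-1}).$$
Each firm believes its rivals' reports and updates on these and on its own true signals.

**Theorem 4.2.** The profile $\sigma^*$ is responsive and, with these beliefs, is a PBE.

*Proof.* Responsiveness follows from $A_{it}>0$. From period 2 on, every sequence of a rival's prices is generated by exactly one sequence of its signals, so the beliefs are Bayesian. First-period prices do not affect later play, and they form a static equilibrium.

Fix firm $i$, a history at $t\ge2$, and any continuation strategy. Let $\ell_s=\hat S_{is}-S_{is}$, with $\ell_1=0$ and $B_{i1}=0$. The rivals' reports are true, so (4.2) gives, for $s\ge t$,
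$$q_{is}=q^*_{is}+B_{i,s-1}\ell_{s-1},\qquad p_{is}-q_{is}=p^*_{is}-q^*_{is}+A_{is}\ell_s .$$
By (3.1), continuation revenue divided by $|\beta_i|$ is a term unaffected by the continuation strategy, plus
$$\sum_{s=t}^T\Big\{2\ell_s\big[B_{is}q^*_{i,s+1}-A_{is}(p^*_{is}-q^*_{is})\big]-(A_{is}^2-B_{is}^2)\,\ell_s^2\Big\}.$$
Each $\ell_s$ is $\mathcal F_{is}$-measurable, and the square bracket has conditional mean zero by (4.1). Since $A_{is}>B_{is}\ge0$, the expectation is maximized by $\ell_s=0$ for all $s\ge t$. This is what $\sigma^*$ prescribes. □

### 4.2 Uniqueness of Responsive Prices

A nonlinear equilibrium could in principle carry a smaller markup. The next lemma is the main step in ruling this out.

**Lemma 4.3.** Let $A,B,R>0$ and $r(x)=R(x-x_0)$. Let $b,b^*$ be continuous functions on $\mathbb R$. Let $f^*$ be affine with slope $A$ and satisfy $A(f^*-b^*)=Br$. Suppose $f$ is continuous and strictly increasing, and that for all $x,x'$,
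$$\big(f(x')-f(x)\big)\Big(\frac{f(x)+f(x')}2-b(x)\Big)\ge B(x'-x)\,r(x).\tag{4.5}$$
Then $|f(x)-f^*(x)|$ is at most the maximum of $|b-b^*|$ on the interval between $x_0$ and $x$.

*Proof.* For $x<x'$, let $D=(f(x')-f(x))/(x'-x)>0$ and $\bar f=(f(x)+f(x'))/2$. Applying (4.5) in both directions gives
$$D\,(\bar f-b(x))\ge Br(x),\qquad D\,(\bar f-b(x'))\le Br(x').$$
Let the two points approach each other. The first inequality gives $f\ge b$ to the right of $x_0$, and the second gives $f\le b$ to the left. Thus $f(x_0)=b(x_0)$. Together the inequalities show that at each $x>x_0$, the right derivative of $f$ exists and equals $Br(x)/(f(x)-b(x))\in(0,\infty]$.

Fix $x_1>x_0$. Let $\omega=\max_{[x_0,x_1]}|b-b^*|$ and $\phi=f-f^*$. Then $|\phi(x_0)|\le\omega$. At a point of $(x_0,x_1]$ where $\phi>\omega$, we have $f-b>f^*-b^*$, so the right derivative of $\phi$ is negative. Where $\phi<-\omega$, we have $0\le f-b<f^*-b^*$, so it is positive. The continuous function $\phi$ therefore cannot leave $[-\omega,\omega]$.

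For $x_1<x_0$, replace each function $u(x)$ by $-u(-x)$. This preserves the hypotheses. □

**Theorem 4.4.** In every responsive equilibrium, $p_t=p^*_t$ almost surely for $2\le t\le T$.

*Proof.* Given $Y_t$, the past equilibrium prices are fixed, and $p_{it}=f_i(y_{i,t-1})$ for a continuous, strictly increasing $f_i$ of polynomial growth. By induction, prices through period $t-1$ determine $Y_t$. An injective Borel map has a Borel inverse, so firm $i$ can condition its play from period $t$ onward on any event in $\mathcal F_{it}$.

Assume the theorem holds for periods after $t$. For fixed $Y_t$, view the following as functions of $x=y_{i,t-1}$:
$$f_i^*=p^*_{it},\qquad b_i=\mathbb E_{it}q_{it},\qquad b_i^*=\mathbb E_{it}q^*_{it},\qquad r_i=\mathbb E_{it}q^*_{i,t+1}.$$
The function $b_i$ is continuous by dominated convergence. The function $r_i$ is affine with positive slope. Let $x_{0i}$ be its zero.

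**Claim.** For almost every $Y_t$ and all $x$, $|f_i(x)-f_i^*(x)|$ is at most the maximum of $|b_i-b_i^*|$ between $x_{0i}$ and $x$.

*Proof of Claim.* If $t=T$, adding a constant to the price on an event in $\mathcal F_{iT}$ must be unprofitable. This gives $f_i=b_i$ almost everywhere, and hence everywhere by continuity. Since $f_i^*=b_i^*$, the claim follows.

Let $t<T$, and fix a rational $\delta$ and an event $E\in\mathcal F_{it}$. On $E$, let firm $i$ follow its strategy with the inputs $y_{i,t-1}+\delta$ and $y_{it}-\delta$ in place of $y_{i,t-1}$ and $y_{it}$. On $E$, all prices are then the equilibrium prices for the shifted array of signals. The signals have a nondegenerate Gaussian law, so the shift preserves null sets and the induction hypothesis applies to the shifted array.

The shift raises $S_{it}$ by $\delta$ and changes no other cumulative sum. In period $t$, firm $i$ charges $f_i(x+\delta)$ and its rivals' prices are unchanged. In period $t+1$, both $p_{i,t+1}$ and $q_{i,t+1}$ rise by $B_{it}\delta$, by (4.2). Later prices are unchanged. By (3.1), the conditional gain divided by $2|\beta_i|$ is
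$$\big(f_i(x+\delta)-f_i(x)\big)\Big(b_i(x)-\frac{f_i(x)+f_i(x+\delta)}2\Big)+B_{it}\delta\,r_i(x)+\tfrac12B_{it}^2\delta^2 .$$
As $E$ is arbitrary, this is almost surely nonpositive. By Fubini's theorem and continuity, (4.5) holds for almost every $Y_t$ and all $x,x'$. We have $B_{it}>0$ by (4.2), and $A_{it}(f_i^*-b_i^*)=B_{it}r_i$ by (4.1). Lemma 4.3 now proves the claim. †

Fix such a $Y_t$, and change units so that each $y_{j,t-1}$ is conditionally standard normal. Put $\phi_j=f_j-f_j^*$, so that
$$b_i(x)-b_i^*(x)=\sum_jG_{ij}\,\mathbb E\big[\phi_j(y_{j,t-1})\mid Y_t,\ y_{i,t-1}=x\big].$$
Under this conditioning, $|y_{j,t-1}|$ is stochastically dominated by $|x|+|\xi|$, with $\xi$ standard normal. By polynomial growth, there is an integer $d\ge1$ such that
$$K=\max_j\sup_x\frac{|\phi_j(x)|}{(\Lambda+|x|)^d}$$
is finite for every $\Lambda\ge1$. The claim gives
$$K\le\rho K\;\mathbb E\Big(1+\frac{\max_i|x_{0i}|+|\xi|}{\Lambda}\Big)^d .$$
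For large $\Lambda$, the factor multiplying $K$ is below one. Hence $K=0$, which completes the induction. □

### 4.3 Measuring Regret

We average the regret due to learning of Stern and Birge over the prior:
$$\Delta_i(T)=|\beta_i|\sum_{t=1}^T\mathbb E\,(p_{it}-p_i^{NE})^2 .$$
To bound it, we compare prices with deterministic linear functions of $a$. Let $H_t=\operatorname{diag}(H_{it})$, and define matrices by
$$M_{T+1}=0,\qquad Q_t=I+GM_t,\qquad (I-G)M_t=I+H_tQ_{t+1}.\tag{4.6}$$

**Lemma 4.5.** For $2\le t\le T$,
$$(I-G)^{-1}\le M_t\le\bar M:=2(I-2G)^{-1},\qquad \mathbb E[p^*_t\mid Y_t]=M_tm_t,\qquad\|p^*_t-M_ta\|\le C/\sqrt t .$$

*Proof.* The first statement follows by backward induction from $0\le H_{it}\le1$ and $(I-G)\bar M=2I+G\bar M$. The second follows by backward induction on conditioning (4.1) on $Y_t$.

For the third, let $e_t=p^*_t-M_ta$. Since $M_t=Q_t+H_tQ_{t+1}$, equation (4.1) becomes
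$$e_{it}=\mathbb E_{it}(M_ta)_i-(M_ta)_i+\mathbb E_{it}\big[(Ge_t)_i+H_{it}(Ge_{t+1})_i\big].$$
By Lemma 3.1, $\|e_t\|\le C/\sqrt t+\kappa\|e_{t+1}\|$. Iterate this from $e_{T+1}=0$. □

Replacing every $H_{it}$ in (4.1) by zero defines myopic prices. They also reveal the signals, so firms can implement them. The same proof gives $\|p_t-p^{NE}\|\le C/\sqrt t$, and hence regret $O(\log T)$. Equilibrium prices behave differently.

**Theorem 4.6.** In every responsive equilibrium, each firm's posterior mean of $a$ has mean squared error $O(1/t)$ in period $t$, and yet
$$\Delta_i(T)\ \ge\ |\beta_i|\,\big(g_i\,\mathbb Ep_i^{NE}\big)^2\,(T-C\log T).$$
The same lower bound holds for the regret against each period's best response, $|\beta_i|\sum_t\mathbb E(p_{it}-q_{it})^2$.

*Proof.* In equilibrium, firm $i$'s information is $\mathcal F_{it}$, so the first statement follows from Lemma 3.1.

Let $2\le t\le T-1$. Lemma 4.5 gives $Q_t,Q_{t+1}\ge(I-G)^{-1}$, and $\mathbb Ea$ has positive entries. By Theorem 4.4 and (4.1),
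$$\mathbb E(p_{it}-p_i^{NE})\ \ge\ \mathbb E(p_{it}-q_{it})=H_{it}(Q_{t+1}\mathbb Ea)_i\ \ge\ H_{it}\,\mathbb Ep_i^{NE}.$$
By (4.2), $H_{it}\ge g_iA_{i,t+1}/A_{it}$. The arithmetic–geometric mean inequality and $e^{-x}\ge1-x$ then give
$$\sum_{t=2}^{T-1}H_{it}^2\ \ge\ (T-2)\,g_i^2\Big(\frac{A_{iT}}{A_{i2}}\Big)^{2/(T-2)}\ge\ g_i^2\Big(T-2-2\log\frac{A_{i2}}{A_{iT}}\Big).$$
Finally, $\sigma_iA_{i2}\le\|p^*_2\|\le C$ and $A_{iT}\ge w_i^{iT}\ge c/T$. Jensen's inequality completes the proof. □

## 5 Long-run prices: Cartel pricing and consistent conjectures

The size of the markup depends on the shape of the remaining uncertainty. The following lemma makes this precise.

**Lemma 5.1.** For $2\le t\le T$,
$$H_{it}=1-\frac{(\Sigma_t)_{ii}}{(Q_{t+1}\Sigma_t)_{ii}}+O(1/t).$$

*Proof.* For $t=T$ the formula is exact, because $Q_{T+1}=I$. Let $t<T$, write $w=w^{it}$, and use the notation from the proof of Proposition 4.1.

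Lemma 4.5 and the tower property give $r_i=(Q_{t+1}\mathbb E_{it}a)_i$. Hence $R_i=(Q_{t+1}w)_i=O(1/t)$. The contraction property of (4.4) gives $A_{it}=O(1/t)$, and this bound holds in period $T$ as well. Therefore $J_i=w_i+O(t^{-2})$.

The vector of coefficients of $y_{i,t-1}$ in $m_{t+1}$ is the $i$th column $k$ of $\Sigma_{t+1}\Omega^{-1}$. By Lemma 3.1, $k=w+O(t^{-2})$. By Lemma 4.5,
$$p^*_{j,t+1}=(M_{t+1}m_{t+1})_j+A_{j,t+1}(y_{jt}-m_{j,t+1}).$$
It follows that
$$B_i=\sum_jG_{ij}\big[(M_{t+1}k)_j-A_{j,t+1}k_j\big]=R_i-w_i+O(t^{-2}).$$
Thus $J_i=R_i-B_i+O(t^{-2})$. The right side of (4.3) is 1-Lipschitz in $J_i$ and equals $R_i$ when $J_i=R_i-B_i$. So $A_i=R_i+O(t^{-2})$. Since $A_i,R_i\ge w_i\ge c/t$, we obtain $B_i/A_i=1-w_i/R_i+O(1/t)$, which is the stated formula. □

### 5.1 Cartel Prices under a Common Demand Level

Suppose that the firms are mainly uncertain about the common level $\theta$. Let $v=\max_{i\ge1}v_i$.

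**Theorem 5.2.** Fix $v_0>0$ and let $v\le1$. In every responsive equilibrium,
$$\|p_t-p^M\|\le C\big(t^{-1/2}+vt+\kappa^{T-t}\big),\qquad2\le t\le T,$$
where $C$ does not depend on $v_1,\dots,v_N$. If $v=0$ and $\gamma_{ij}=\gamma_{ji}$ for all $i,j$, then expected industry revenue over periods $2,\dots,T$ falls short of that of a cartel that knows demand by $\Theta(\log T)$. No strategy profile has a shortfall of smaller order.

*Proof.* The constants in Lemmas 3.1, 4.5 and 5.1 depend on the prior only through an upper bound on $\|a\|$ and a lower bound on $\min_i\operatorname{Var}(a_i)$. They are therefore uniform over $v\le1$.

Let $\Xi_0$ and $\Sigma^0_t$ be the matrices in (3.2) for $v=0$. Then $\Sigma_t^0$ is a multiple of $hh^\top$. The identity
$$\Xi(I+n\Xi)^{-1}-\Xi_0(I+n\Xi_0)^{-1}=(I+n\Xi)^{-1}(\Xi-\Xi_0)(I+n\Xi_0)^{-1}$$
shows that $\Sigma_t=\Sigma_t^0+O(v)$. Since $(\Sigma_t)_{ii}\ge c/t$,
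$$\frac{(Q_{t+1}\Sigma_t)_{ii}}{(\Sigma_t)_{ii}}=\frac{(Q_{t+1}h)_i}{h_i}+O(vt).$$
Both ratios are at least one, so their reciprocals also differ by $O(vt)$. Lemma 5.1 then gives $H_tQ_{t+1}h=Q_{t+1}h-h+O(1/t+vt)$. Substituting in (4.6),
$$M_th=h+GM_th+GM_{t+1}h+O(1/t+vt).\tag{5.1}$$
Put $x_t=M_th-(I-2G)^{-1}h$. By (5.1), $|x_t|_\infty\le\kappa|x_{t+1}|_\infty+C(1/t+vt)$. Iterating gives $|x_t|_\infty\le C(1/t+vt+\kappa^{T-t})$. Now write
$$p^*_t-p^M=(p^*_t-M_ta)+x_t\theta+\big(M_t-(I-2G)^{-1}\big)\eta .$$
The price bound follows from Theorem 4.4, Lemma 4.5 and $\sqrt v\le vt+1/t$.

With symmetric cross effects, the expected shortfall in period $t$ lies between two constant multiples of $\|p_t-p^M\|^2$. For $v=0$, summing the squared price bound gives $O(\log T)$. Under any profile, $p_t$ is a function of $Y_{t+1}$, so $\|p_t-p^M\|^2\ge c\operatorname{Var}(\theta\mid Y_{t+1})\ge c'/t$. This gives the matching lower bound. □

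Equation (5.1) explains the result. A Nash firm counts the cross-price term once, and a cartel counts it twice. A firm whose price is read as news about common demand counts it once at today's prices and once at tomorrow's. The conclusion also tolerates small firm-specific uncertainty: prices are close to $p^M$ whenever $t$ and $T-t$ are large and $vt$ is small.

### 5.2 Consistent Conjectures under Firm-Specific Demand

We first recall the static concept of Bresnahan [1981] and Perry [1982]. Suppose firm $i$ conjectures that a unit increase in its price raises $(Gp)_i$ by $c_i$. Its first-order condition is then $p_i=\lambda_i(a_i+(Gp)_i)$, where $\lambda_i=1/(1-c_i)$. With $D_\lambda=\operatorname{diag}(\lambda)$, the resulting prices are $M(\lambda)a$, where
$$M(\lambda)=D_\lambda Q(\lambda),\qquad Q(\lambda)=(I-GD_\lambda)^{-1}.$$
A change in $a_i$ moves firm $i$'s price while all other firms stay on their reaction functions. The conjectures are *consistent* if they equal the resulting responses, that is, if $c_i=(GM(\lambda))_{ii}/M(\lambda)_{ii}$. Equivalently,
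$$\lambda_i=\Phi_i(\lambda):=2-1/Q(\lambda)_{ii},\qquad i=1,\dots,N.\tag{5.2}$$

**Theorem 5.3.** Suppose $v_i>0$ for every firm. System (5.2) has exactly one solution $\lambda^*$ in $[1,2]^N$. In every responsive equilibrium,
$$\|p_t-M(\lambda^*)a\|\to0\qquad\text{as }\min(t,T-t)\to\infty .$$

*Proof.* Give each edge $(j,k)$ the weight $G_{jk}\lambda_k$. Then $Q(\lambda)_{ii}$ is the total weight of closed walks from $i$, and $1-1/Q(\lambda)_{ii}$ is the total weight of those that end at their first return to $i$. So $\Phi_i$ is a power series with nonnegative coefficients. In particular, $\Phi$ is increasing, is convex along nonnegative directions, and maps $[1,2]^N$ into $[1,2)^N$.

Let $\lambda^*$ be its least fixed point, and write $\mathbf 2=(2,\dots,2)$. If $\lambda$ is another fixed point, take the least $u\in(0,1)$ with $\lambda\le\lambda^*+u(\mathbf 2-\lambda^*)$. Then
$$\lambda=\Phi(\lambda)\le\lambda^*+u(\Phi(\mathbf 2)-\lambda^*)<\lambda^*+u(\mathbf 2-\lambda^*)$$
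in every coordinate. This contradicts the choice of $u$.

Since $\Xi$ is nonsingular, (3.2) gives $\Sigma_t=\Omega/t+O(t^{-2})$. As $\Omega$ is diagonal, Lemma 5.1 and (4.6) give $M_t=F(M_{t+1})+O(1/t)$, where
$$F(M)=(I-G)^{-1}\big[I+H(M)(I+GM)\big],\qquad H(M)=\operatorname{diag}\Big(1-\frac1{(I+GM)_{ii}}\Big).$$
The map $F$ is increasing and Lipschitz on the box $0\le M\le\bar M$, and maps this box into itself. A fixed point satisfies $M=(I+H(M))(I+GM)$. It therefore equals $M(\lambda)$ for $\lambda_i=1+H(M)_{ii}$, and this $\lambda$ solves (5.2).

The monotone sequences $F^n(0)$ and $F^n(\bar M)$ thus both converge to $M(\lambda^*)$. Hence $F^n\to M(\lambda^*)$ uniformly on the box. For fixed $n\le T-t$, we have $M_t=F^n(M_{t+n})+O(1/t)$, with a constant depending on $n$. Let $\min(t,T-t)\to\infty$ and then $n\to\infty$. Theorem 4.4 and Lemma 4.5 complete the proof. □

### 5.3 Managerial Implications

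The effects can be large. Take two firms with mean demand $\alpha_i-p_i+0.8p_j$. Equation (5.2) becomes $\lambda=1+0.16\lambda^2$, so $\lambda^*=1.25$. The table gives the limiting outcomes when the realized intercepts are $\alpha_1=\alpha_2=6$.

| What the firms must learn | Price | Revenue per firm |
|---|---|---|
| Nothing | 5 | 25 |
| Firm-specific intercepts | 7.5 | 33.75 |
| One common intercept | 15 | 45 |

In all three rows the firms end up knowing the same demand curve. The accuracy of their estimates is therefore no guide to how competitive the market is.

Disclosure is a natural remedy, and its timing is decisive. Suppose that all sales from period $s$ are published at the end of period $s+k$.

**Proposition 5.4.** If $k\le1$, every PBE has $\Delta_i(T)=O(\log T)$. If $k\ge2$, the profile $\sigma^*$ remains a PBE.

*Proof.* Let $k=1$. At the start of period $t$, $Y_t$ is public, and every past price was set before the signals of period $t-1$ were seen. So firm $i$'s beliefs are given by $\mathcal F_{it}$ after any price history. In period $T$, prices solve $p_{iT}=\mathbb E_{iT}[a_i+(Gp_T)_i]$. By contraction, the solution is unique and does not depend on past prices. Backward induction makes play myopic in every period, and the remark after Lemma 4.5 gives the bound. For $k=0$, use the same argument with $Y_{t+1}$ in place of $\mathcal F_{it}$.

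Let $k\ge2$. In period $t$, let firms take the published values of $S_{js}$ for $s\le t-k$, and believe their rivals' reports for $t-k<s\le t-1$. These beliefs are consistent, because $\sigma^*$ reports the true sum after every history. The proof of Theorem 4.2 uses only two facts: rivals' reports from period $t-1$ onward are believed to be true, and firm $i$'s information in period $s$ lies in $\mathcal F_{is}$. Both still hold. □

With $k=1$, the published figures contain nothing that the firms would not already have inferred from prices under $\sigma^*$. Disclosure works because it removes a firm's ability to influence that inference.

## 6 Conclusion

In a Gaussian linear oligopoly with known slopes and private sales, all responsive equilibria have the same prices after the first period. Learning is complete, but regret is linear. With a common unknown demand level and symmetric cross effects, the firms earn cartel revenue up to a logarithmic term. In this setting, the convergence to Nash prices that Stern and Birge obtain for prescribed rules cannot be extended to responsive equilibria. Collusive prices also do not require the firms to remain uninformed.

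Our model differs from theirs, and the results do not contradict their regret theorem. We use unbounded Gaussian support and unbounded prices in both the construction and the uniqueness proof. We have not proved the results for compact parameter and price sets, or for unknown slopes. The lower bound does not cover equilibria with pooling, discontinuous or randomized prices. In particular, it remains open whether mandatory dithering with vanishing variance hides enough information to remove the markup.
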